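# Tight Worst-Case Bounds on the Word Information Lost by Jointly Trained Information Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete speech unit is useful when it tells words apart. The information quantizer of Wang et al. (2022) learns such units by training a word posterior together with a codebook, and its loss is motivated as a proxy for the mutual information between unit and word. We determine how far this motivation extends, for global minimizers of the population loss with an unrestricted posterior network. Let there be $K$ codes and $V$ words, and let $\lambda$ weight the quantization term. For each fixed $\lambda$, we construct sources with $V$ polynomial in $K$ on which every minimizer is independent of the word, although another $K$-code quantizer keeps almost $\log K$ nats. For all $\lambda>0$ and $V\ge K^C$, with $C$ an absolute constant, the worst-case shortfall from the best quantizer is
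$$\Theta\big(\min\{\lambda\log V\log K,\ \log K,\ \log(1+V/\lambda)\}\big).$$
We also give a tight bound for $K<V$ when the best quantizer loses at most $V^{-2}$ nats. That bound peaks at $\lambda=1$.

## 1 Introduction

Word labels are much easier to collect than phonetic transcriptions, which makes them attractive supervision for under-resourced languages. Wang et al. (2022) use them through a statistical definition of phonemes: two segments belong to the same phoneme when they induce the same posterior over words. Their information quantizer (IQ) fits this posterior by cross entropy. A second loss term, weighted by $\lambda$, pulls the fitted posterior toward one of $K$ code distributions.

Their guarantee concerns sources with exactly $K$ distinct posteriors. Real segments carry traces of their context, so one would like to know what IQ does on other sources. Wang et al. suggest an answer: if the fitted posterior is accurate, minimizing the loss approximately maximizes the mutual information between code and word. That criterion makes sense for every source.

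Joint training, however, gives the network a reason to be inaccurate. When a segment points to a word that its code finds unlikely, the network can lower the loss by understating that word. The codebook is then fitted to the distorted posteriors.

We measure the cost of this distortion for global minimizers of the population loss, with no restriction on the network. We make three contributions.

1. For each fixed $\lambda$ and $\epsilon$, and a polynomially large vocabulary, IQ can keep exactly zero word information when $(1-\epsilon)\log K$ nats are attainable.
2. We determine the worst-case shortfall of IQ up to absolute constants, simultaneously in $\lambda$, $K$ and $V$, for $V\ge K^C$.
3. We do the same for sources that nearly satisfy the statistical definition. If $K<V$ and the best quantizer loses at most $\ell\le V^{-2}$ nats, the worst-case loss of IQ with $\lambda=1$ is of order $\ell\log(1/\ell)/\log\log(1/\ell)$.

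## 2 Related works

One line of work quantizes a *fixed* posterior. It includes the information bottleneck (Tishby et al., 1999), its deterministic version (Strouse and Schwab, 2017), and KL clustering (Dhillon et al., 2003; Banerjee et al., 2005), where the distortion equals the lost information. Lazebnik and Raginsky (2009) learn feature codebooks by this criterion. Kartowsky and Tal (2017) and Bhatt et al. (2021) bound what the best quantizer loses or keeps. Chaudhuri and McGregor (2008) and Cicalese and Laber (2018) study the difficulty of computing it. We take the best quantizer as the benchmark and study the further loss caused by changing the objective. Our comparisons between KL divergence and Hellinger distance follow the approach of Chaudhuri and McGregor.

A second line trains the representation and the codebook together, as in VQ-VAE (van den Oord et al., 2017). Yang et al. (2017) observe that a clustering penalty can collapse a representation, and they add a reconstruction term to prevent this. Kearns et al. (1997) analyze a bias of hard assignments in information-theoretic terms. The failures below occur even though IQ has a likelihood term. We know of no earlier bounds on the information that IQ loses when the statistical definition fails.

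Several of our tools have precedents. Equation (7) has the form of the optimality condition for the symmetrized KL centroid (Veldhuis, 2002; Nielsen, 2013). Lemma 2 is a continuity bound of the kind used for entropy by Sekatski et al. (2021). The lower bound in Lemma 3 is an unnormalized skew divergence (Lee, 1999). We prove the versions we need.

## 3 Word Information in Discrete Units

### 3.1 Notation

Logarithms are natural, and $K,V\ge2$. We write $e_y$ for the point mass at $y$, and $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. With
$$\kappa(u,v)=u\log(u/v)-u+v,$$
we have $D_{\rm KL}(P\|Q)=\sum_y\kappa(P(y),Q(y))$. Throughout, $m=\min\{1,\lambda\}$. Implicit constants are absolute unless stated otherwise.

### 3.2 Information Loss

A **source** consists of a random segment $X$ with finite support and a word $Y$ from a vocabulary of size $V$. Its posteriors are $p_x=P_{Y|X=x}$. An **assignment** is a map $z$ from segments to $\{1,\dots,K\}$.

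**Definition 1.** *(Loss and regret) The information loss of an assignment is*
$$\mathrm{Loss}(z)=I(X;Y)-I(z(X);Y)=\min_{Q_1,\dots,Q_K}\mathbb E\,D_{\rm KL}(p_X\|Q_{z(X)}).\tag{1}$$
*With $\ell^*=\min_z\mathrm{Loss}(z)$, its regret is $\mathrm{Reg}(z)=\mathrm{Loss}(z)-\ell^*$.*

The minimum in (1) is attained exactly when each used $Q_k$ is the mean posterior of its cell. The statistical definition of phonemes holds with at most $K$ classes if and only if $\ell^*=0$. Learning the true posterior and then quantizing it optimally always gives zero regret.

### 3.3 Problem Formulation

Let $R_x$ be the output of the posterior network on segment $x$. Up to the constant $H(Y|X)$, the population IQ loss is
$$J_\lambda(R,Q,z)=\mathbb E\big[D_{\rm KL}(p_X\|R_X)+\lambda D_{\rm KL}(R_X\|Q_{z(X)})\big].\tag{2}$$

A **minimizer** $(R,Q,\hat z)$ minimizes (2) over all posteriors, codebooks and assignments. One exists by compactness and lower semicontinuity. We write $J^*$ for its value and $\hat Z=\hat z(X)$.

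Requiring nearest-neighbor assignments, as Wang et al. do, does not change $J^*$. Statements about all minimizers therefore cover their version. We ask how large $\mathrm{Reg}(\hat z)$ and $\mathrm{Loss}(\hat z)$ can be.

## 4 Limits of the Information Quantizer

### 4.1 What joint training optimizes

Minimizing (2) over $R$ turns IQ into clustering under the divergence
$$D_\lambda(p\|Q)=\min_R\big[D_{\rm KL}(p\|R)+\lambda D_{\rm KL}(R\|Q)\big].\tag{3}$$
At a minimizer, every segment uses a code that is nearest in $D_\lambda$. The next proposition describes how this divergence treats a word that the code finds unlikely. All proofs are in Appendix A.

**Proposition 1.** *Let $p=\alpha\mu+\beta e_y$, where $\mu$ is a distribution, $\alpha,\beta>0$ and $\alpha+\beta=1$. For $t\ge2/\lambda$, put*
$$\Gamma(t)=\alpha\log\alpha+\beta\log(\lambda t)+\beta.$$

*(i) If $Q(y)\ge e^{-t}$, then*
$$D_\lambda(p\|Q)\le\Gamma(t)+\alpha D_{\rm KL}(\mu\|Q)+\frac2{\lambda t}.$$

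*(ii) For every $Q$,*
$$D_\lambda(p\|Q)\ge\Gamma(t)-\lambda e^tQ(y)+\sum_{w\ne y}\min_{r\ge0}\big[\alpha\kappa(\mu(w),r)+\lambda\kappa(r,Q(w))\big].$$

KL divergence charges about $\beta\log(1/Q(y))$ for the word $y$. For fixed $\lambda$, IQ charges only about $\beta\log\log(1/Q(y))$. It therefore gains very little from predicting such a word $K$ times better.

### 4.2 Theoretical Guarantees and Lower Bounds

Our first result turns this weakness into a complete failure.

**Theorem 1.** *For every $\lambda>0$ and $\epsilon\in(0,1)$ there is $C=C(\lambda,\epsilon)$ with the following property. For all $K\ge2$ and $V\ge K^C$, there is a source on which*

- *some assignment has $I(z(X);Y)\ge(1-\epsilon)\log K$, and*
- *every minimizer uses all $K$ codes equally often and has $I(\hat Z;Y)=0$.*

In the construction, each posterior has a sharp part and a diffuse part. The diffuse part depends on a nuisance attribute, which we call the speaker. The sharp parts cancel this dependence on average, so the speaker is independent of the word. IQ discounts the sharp parts and clusters exactly by speaker.

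Next we determine which values of $\lambda$ avoid a large regret.

**Theorem 2.** *For every source, every $\lambda>0$ and every minimizer,*
$$\mathrm{Reg}(\hat z)\le\min\Big\{51\lambda\log V\log K,\ \log K,\ \log\Big(1+\frac V{2\lambda}\Big)\Big\}.\tag{4}$$
*Conversely, there are absolute constants $c,C>0$ such that, for all $\lambda>0$, $K\ge2$ and $V\ge K^C$, some source forces every minimizer to have regret at least $c$ times the right side of (4).*

Both extremes of $\lambda$ are safe. A small $\lambda$ keeps the network close to the true posterior, and a very large $\lambda$ keeps it close to its code. For $V\ge K^C$, the worst-case regret has the largest possible order, $\log K$, throughout the range $1/\log V\le\lambda\le V/K$.

Finally, we consider sources that nearly satisfy the statistical definition.

**Theorem 3.** *Let $2\le K<V$, $0<\ell\le V^{-2}$ and $\lambda>0$. Put $\Lambda=\log(1/\ell)$ and*
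$$F=\max\Big\{1,\ \frac{\min\{1,\lambda\}\,\Lambda}{\log(1+\lambda\Lambda)}\Big\}.$$
*On every source with $\ell^*\le\ell$, every minimizer has $\mathrm{Loss}(\hat z)=O(F\ell)$. On some source with $\ell^*\le\ell$, every minimizer has $\mathrm{Loss}(\hat z)=\Omega(F\ell)$.*

## 5 Analysis

**Effect of the weight.** The factor $F$ increases with $\lambda$ up to $\lambda=1$, where it equals $\Lambda/\log(1+\Lambda)$, and is nonincreasing afterwards. Wang et al. use weights of order one. No fixed $\lambda$ guarantees a loss within a constant factor of $\ell^*$. On the other hand, $\lambda\le\eta/(51\log V)$ guarantees regret at most $\eta\log K$ on every source.

**Rare phonemes.** Wang et al. observe that rare phonemes are absorbed by frequent ones, and attribute this to the nonuniform prior. The example behind Theorem 3 shows that joint training can aggravate the effect. Absorbing a phoneme of frequency $w$ there loses on the order of $w\log(1/w)$ nats, but IQ with $\lambda=1$ charges only $O(w\log\log(1/w))$. IQ gives up the rare phoneme to separate two similar frequent segments.

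**Limitation.** Our sources have $\ell^*>0$, so they fall outside the hypothesis of the theorem of Wang et al. They limit its possible extensions. They are worst-case examples, and the exponents $C$ are large. Our results do not address restricted networks, finite samples or local optima. They are also compatible with the good phoneme scores reported for IQ on speech.

## 6 Conclusion

Joint training replaces KL clustering by clustering under a divergence that nearly ignores unlikely words. With an unrestricted network, the resulting code can be independent of the word. We determined the order of the worst-case damage for every $\lambda$, both for polynomially large vocabularies and for sources close to the statistical definition of phonemes. The worst-case regret for vocabularies comparable in size to the codebook remains open.

## A Proofs of Theoretical Results

### A.1 Properties of the joint loss

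We use the standard inequalities
$$(\sqrt u-\sqrt v)^2\le\kappa(u,v)\le(u-v)^2/v.\tag{5}$$
Together with the triangle inequality, and the choices $R=p$ and $R=Q$ in (3), they give
$$\tfrac m2h^2(p,Q)\le D_\lambda(p\|Q)\le m\,D_{\rm KL}(p\|Q).\tag{6}$$
In particular, $J^*\le m\ell^*$.

An example may use fewer than $V$ words. Merging all unused words into one used word leaves every $p_x$ unchanged and, by data processing, does not increase (2). Hence every minimizing assignment for the larger vocabulary is also one for the smaller.

*Proof of Proposition 1.* For (i), take $s=\beta/(\lambda t)\le\frac12$ and $R=(1-s)Q+se_y$. The log-sum inequality gives
$$D_{\rm KL}(p\|R)\le\alpha D_{\rm KL}(\mu\|Q)+\alpha\log\frac\alpha{1-s}+\beta\log(\lambda t).$$
By convexity, $\lambda D_{\rm KL}(R\|Q)\le\lambda st=\beta$. Since $-\log(1-s)\le2s$, part (i) follows.

For (ii), take any $R$ of finite cost, and write $s=R(y)$ and $b=p(y)=\beta+\alpha\mu(y)$. The words $w\ne y$ contribute
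$$\alpha(1-\mu(y))\log\alpha+\alpha(s-\mu(y))+\sum_{w\ne y}\big[\alpha\kappa(\mu(w),R(w))+\lambda\kappa(R(w),Q(w))\big]$$
to $\sum_w p(w)\log\frac{p(w)}{R(w)}+\lambda\sum_w\kappa(R(w),Q(w))$.

Fenchel's inequality gives $\kappa(s,q)\ge st-qe^t$. So the word $y$ contributes at least
$$b\log(b/s)+\lambda ts-\lambda e^tQ(y)\ge b\log(\lambda t)+b-\lambda e^tQ(y).$$
The total exceeds the claimed bound by at least $\alpha s+\alpha\mu(y)\log(\lambda t/\alpha)\ge0$. □

**Lemma 1.** *Every minimizer has the following properties.*

*(a) Each used $Q_k$ is the mean of $R_X$ over its cell. Moreover, $\hat z$ maximizes $I(z(X);Y')$ over assignments, where $Y'$ has posterior $R_X$.*

*(b) Let $Q=Q_{\hat z(x)}$ and $d_x=D_{\rm KL}(R_x\|Q)$. Then $R_x$ and $Q$ have the same support, which contains that of $p_x$. On this support,*
$$\frac{p_x(y)}{R_x(y)}=1+\lambda\Big(\log\frac{R_x(y)}{Q(y)}-d_x\Big).\tag{7}$$

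*(c) If $p_x(y)\ge a/V>0$ for all $x,y$, then every used code satisfies*
$$a/V\le Q_k(y)\le a^{-2}\,\mathbb P\{Y=y\mid\hat Z=k\}.$$

*Proof.* Part (a) follows by fixing $R$ and applying (1) to $Y'$.

For (b), finiteness of the loss gives $\operatorname{supp}p_x\subseteq\operatorname{supp}R_x\subseteq\operatorname{supp}Q$. If $R_x(y)=0<Q(y)$, moving a small mass $\eta$ to $y$ changes the cost by $\lambda\eta\log\eta+O(\eta)<0$. So the last two supports agree. The Lagrange condition says that $p_x/R_x-\lambda\log(R_x/Q)$ is constant on them. Averaging under $R_x$ identifies the constant as $1-\lambda d_x$.

For (c), fix $y$. By (a), some $x$ in cell $k$ has $R_x(y)\le Q_k(y)$. Then (7) gives $p_x(y)\le R_x(y)$, which proves the lower bound.

Now take any $x$ in the cell. Averaging (7) under $Q_k$ and using Cauchy–Schwarz,
$$1-\lambda d_x\ge\sum_y\frac{p_x(y)Q_k(y)}{R_x(y)}\ge\Big(\sum_y\sqrt{p_x(y)Q_k(y)}\Big)^2\ge a^2.$$
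Thus
$$p_x(y)\ge a^2R_x(y)+\lambda R_x(y)\log\frac{R_x(y)}{Q_k(y)}.$$
Average this over the cell. The last term has nonnegative mean by (a) and Jensen's inequality, which proves the upper bound. □

If $W\sim P$ takes at most $n\ge2$ values, then $\mathbb P\{-\log P(W)>\log n+t\}\le e^{-t}$. Consequently,
$$\mathbb E\log^2P(W)\le\log^2n+2\log n+2\le9\log^2n.\tag{8}$$

**Lemma 2.** *If $Y$ and $Y'$ have posteriors $p_X$ and $p'_X$, then every assignment satisfies*
$$|I(z(X);Y)-I(z(X);Y')|\le6\log K\,\big(\mathbb E\,h^2(p_X,p'_X)\big)^{1/2}.$$

*Proof.* For a nonnegative array $u=(u_{ky})$, put $n_y=\sum_ku_{ky}^2$ and
$$\Phi(u)=\sum_{k,y}u_{ky}^2\log(n_y/u_{ky}^2).$$
At the square root of the law of $(z(X),Y)$, this equals $H(z(X)|Y)$. Its partial derivatives are $2u_{ky}\log(n_y/u_{ky}^2)$, so (8) gives $\|\nabla\Phi(u)\|_2\le6\|u\|_2\log K$.

Integrate along the line segment between the square roots of the two joint laws, omitting coordinates that vanish at both ends. On this segment $\|u\|_2\le1$. Its squared length is at most $\mathbb E\,h^2(p_X,p'_X)$ by data processing. □

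**Lemma 3.** *For all $p$ and $Q$,*
$$D_\lambda(p\|Q)\ge\sum_{y:\,p(y)>0}p(y)\log\frac{p(y)}{Q(y)+p(y)/(2\lambda)}.$$

*Proof.* We first show that $\log\frac a{c+1/2}\le\kappa(a,c)$ for $a,c>0$. Put $u=a-c$. The claim is trivial for $u\le\frac12$. For $\frac12\le u\le1$, the bound $(1+x)\log(1+x)-x\ge\frac{x^2}{2(1+x/3)}$ gives
$$\kappa(a,c)\ge\frac{u^2}{2(c+u/3)}\ge\frac{u-1/2}{c+1/2}\ge\log\frac a{c+1/2}.$$
For $u\ge1$, the derivative in $a$ of the difference between the two sides is $\log(a/c)-1/a\ge(u-1)/a\ge0$.

Given $R$ of finite cost, apply the claim with $a=\lambda R(y)/p(y)$ and $c=\lambda Q(y)/p(y)$. Multiplying by $p(y)$ and summing gives
$$\sum_yp(y)\log\frac{R(y)}{Q(y)+p(y)/(2\lambda)}\le\lambda D_{\rm KL}(R\|Q).$$
Add $D_{\rm KL}(p\|R)$ to both sides. □

### A.2 A code independent of the word

*Proof of Theorem 1.* **The source.** Choose $\alpha\in(0,\frac12]$ with $H_2(\alpha)/\log2+\alpha\le\epsilon$, where $H_2$ is the binary entropy. Put $\beta=1-\alpha$.

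Since words may be left unused, we may take the vocabulary to be $\{1,\dots,K\}\times\mathbb F_2^n$, with $K^C/2\le V\le K^C$ and $2^n>K$. Let $\chi_1,\dots,\chi_K$ be distinct nontrivial $\pm1$ characters of the second coordinate. Define
$$\mu_j(y)=\frac{1+\chi_j(y)/2}V,\qquad\nu_j(y)=\frac{1-\alpha\chi_j(y)/(2\beta)}V.$$
A segment is a pair $(j,y)$, where $j$ is its speaker. It has probability $\nu_j(y)/K$ and posterior $\alpha\mu_j+\beta e_y$.

Given the speaker, $Y$ has the uniform law $\alpha\mu_j+\beta\nu_j$. So the speaker is uniform and independent of $Y$.

The assignment sending $(j,y)$ to the first coordinate of $y$ is also uniform. It agrees with the first coordinate of $Y$ with probability at least $\beta$. By Fano's inequality, it keeps at least $(1-\epsilon)\log K$ nats.

It remains to show that every minimizer clusters exactly by speaker. Note that
$$h^2(\mu_i,\mu_j)=1-\sqrt3/2>1/9\qquad(i\ne j).\tag{9}$$

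**Cost estimates.** Put $L=\log V$ and $\theta=\sqrt C\log K$. In this proof, $o(1)$ refers to $C\to\infty$ with $\alpha$ and $\lambda$ fixed, uniformly in $K$.

Fix a minimizer, and call a code *large* if its cell has probability at least $e^{-\theta}$. By Lemma 1(c) with $a=\alpha/2$, every used code has $Q_k(y)\ge\alpha/(2V)$. Every large code also has $Q_k(y)\le4\alpha^{-2}e^{\theta-L}$.

Let $x$ be a segment of speaker $j$. If $Q\ge\alpha/(2V)$ everywhere, then $\mu_j/Q\le3/\alpha$, and (5) gives
$$\alpha D_{\rm KL}(\mu_j\|Q)\le(\sqrt\alpha+\sqrt3)^2h^2(\mu_j,Q)\le6h^2(\mu_j,Q).$$
Proposition 1(i) with $t=L+\log(2/\alpha)$ therefore yields
$$D_\lambda(p_x\|Q)\le\Gamma(L)+6h^2(\mu_j,Q)+o(1).\tag{10}$$
This applies to every used code and to $Q=\mu_j$.

For a large code, apply Proposition 1(ii) with $t=L-2\theta$, followed by (5). The omitted word contributes $o(1)$ to $h^2$, so
$$D_\lambda(p_x\|Q_k)\ge\Gamma(L)+c_0h^2(\mu_j,Q_k)-o(1),\qquad c_0=\tfrac12\min\{\alpha,\lambda\}.\tag{11}$$

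**Every speaker has a nearby code.** Fix $\delta\in(0,\frac16)$ with $6\delta^2\le c_0/72$. Call speaker $j$ *good* if some large code is within Hellinger distance $\delta$ of $\mu_j$, and *bad* otherwise.

Let $U_j$ be the set of large codes used by speaker $j$. The codes that are not large have total probability at most $Ke^{-\theta}<1/K$, so $U_j$ is nonempty.

Each segment uses a nearest code. Hence, for good $j$, (10) and (11) place every code in $U_j$ at distance less than $\frac16$ from $\mu_j$. By (9), the sets $U_j$ of good speakers are disjoint. If there are $b$ bad speakers, it follows that at most $b$ good speakers have $|U_j|\ge2$.

Build a new codebook with one code per speaker. A good speaker with $|U_j|=1$ keeps that code, and every other speaker $j$ receives $\mu_j$. Assign each segment to its speaker's code. By (10) and (11), the cost of a segment that previously used a large code changes as follows:

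- It is unchanged if its speaker keeps a code.
- It rises by at most $o(1)$ for the other good speakers.
- It falls by at least $c_0\delta^2-o(1)$ for bad speakers.

Each remaining segment now costs at most $\Gamma(L)+13$. The total change is therefore at most
$$-\frac bK\big(c_0\delta^2-o(1)\big)+Ke^{-\theta}\big(\Gamma(L)+14\big).$$
The last term is $o(1)/K$. For large $C$, minimality forces $b=0$.

**Identifying the assignment.** Each speaker now has a large code within distance $\delta$. These codes are distinct by (9), so they form the whole codebook. A segment of speaker $j$ uses a code at distance less than $\frac16$ from $\mu_j$, and only the code of speaker $j$ qualifies. Thus $\hat Z$ is the speaker up to relabeling. □

### A.3 Upper bounds on the regret

*Proof of (4).* The bound $\log K$ is immediate.

For the first bound, (5) and (7) give
$$h^2(p_x,R_x)\le\lambda^2\operatorname{Var}_{R_x}\Big(\log\frac{R_x}{Q_{\hat z(x)}}\Big)\le\lambda^2\sum_yR_x(y)\big[\log^2R_x(y)+\log^2Q_{\hat z(x)}(y)\big].$$
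The second step uses that both logarithms are nonpositive. By Lemma 1(a) and (8),
$$\mathbb E\,h^2(p_X,R_X)\le18\lambda^2\log^2V.$$
The assignment $\hat z$ is optimal for $Y'$. Applying Lemma 2 to $\hat z$ and to an optimal assignment for $Y$ gives
$$\mathrm{Reg}(\hat z)\le12\sqrt{18}\,\lambda\log V\log K\le51\lambda\log V\log K.$$

For the last bound, let $Q'_k(y)=\big(Q_k(y)+\frac1{2\lambda}\big)/\big(1+\frac V{2\lambda}\big)$. By (1) and Lemma 3,
$$\mathrm{Loss}(\hat z)\le\mathbb E\,D_{\rm KL}(p_X\|Q'_{\hat Z})\le J^*+\log\Big(1+\frac V{2\lambda}\Big).$$
Finally, $J^*\le\ell^*$. □

### A.4 Lower bounds on the regret

*Proof of the converse in Theorem 2.* We use one family of sources. Let $X=(A,B)$, where $A$ and $B$ are independent and uniform on disjoint sets of $K$ and $M$ words, and $K$ divides $M$. Put
$$p_X=\alpha e_A+\beta e_B,\qquad\alpha+\beta=1,\quad\alpha<\beta.$$

For $Z=z(X)$ we have
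$$I(Z;Y)=\alpha I(Z;A)+\beta I(Z;B),\qquad I(Z;A)+I(Z;B)\le H(Z)\le\log K.$$
The best assignments keep $\beta\log K$ nats, as a balanced function of $B$ does. Consequently,
$$\ell^*=\beta\log M-(\beta-\alpha)\log K$$
and
$$\mathrm{Reg}(z)\ge(\beta-\alpha)\big(\log K-I(Z;B)\big)+\alpha\big(\log K-H(Z)\big).\tag{12}$$

We distinguish three ranges of $\lambda$. The first fixes an absolute integer $C_1$ and $c_1=1/(4C_1)$. The second then fixes an integer $C_2$. The exponent $C$ is chosen last.

**Case 1: $\lambda\log K\le c_1$.** Let $M$ be the largest multiple of $K$ not exceeding $\min\{V/2,e^{1/(4\lambda)}\}$, so that $M\ge K^{C_1}$. Set $\beta-\alpha=\frac14\lambda\log M\le\frac1{16}$. We show that the network shifts enough mass from $B$ to $A$ to reverse their order.

Fix a minimizer, and write $Q=Q_{\hat Z}$, $r=R_X(A)$ and $s=R_X(B)$. There are $KM$ equally likely segments, so $R_X\le KM\,Q$ by Lemma 1(a). Also, $\lambda\log(KM)\le\frac12$.

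On the support of $p_X$, (7) now gives $p_X/R_X\le\frac32$, so $r,s\ge\frac14$. Off that support it gives $R_X\le e^{-1/(2\lambda)}Q$. Hence
$$0\le1-r-s\le e^{-1/(2\lambda)}=O(\lambda^2).\tag{13}$$

Subtracting (7) at $A$ from (7) at $B$,
$$\frac\beta s-\frac\alpha r=\lambda(\log M+\xi),\qquad\xi=\log\frac sr+\log Q(A)-\log\big(MQ(B)\big).\tag{14}$$
Each term of $\xi$ has second moment $O(\log^2K)$:

- The first is at most $\log4$ in absolute value.
- For the second, use (8) and $Q_k(a)\ge\frac14\mathbb P\{A=a\mid\hat Z=k\}$.
- For the third, $MQ(B)\ge1/(4K)$ and $\mathbb E[MQ(B)]\le\sum_k\mathbb E[MQ_k(B)]\le K$. Markov's inequality bounds the upper tail.

Let $\varphi(u)=\beta/u-\alpha/(1-u)$. Then $\varphi'\le-1$ on $(0,1)$, and $|\varphi'|\le16$ on $[\frac14,\frac12]$. Define $s_0$ by $\varphi(s_0)=\lambda\log M$. Since $\varphi(\frac12)=\frac12\lambda\log M$ and $\varphi(\frac14)>1$,
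$$\tfrac14<s_0<\tfrac12,\qquad1-2s_0\ge\tfrac1{16}\lambda\log M.$$
By (13) and (14), $|s-s_0|\le\lambda|\xi|+O(\lambda^2)$. Therefore $R^0_X=(1-s_0)e_A+s_0e_B$ satisfies
$$\mathbb E\,h^2(R_X,R^0_X)=O(\lambda^2\log^2K).$$

By Lemmas 1(a) and 2, $\hat z$ is within $O(\lambda\log^2K)$ of optimal for the source with posteriors $R^0$. On that source, the assignment $A$ keeps $(1-s_0)\log K$ nats, while $\hat z$ keeps at most
$$(1-s_0)\log K-(1-2s_0)I(\hat Z;B).$$
Thus $I(\hat Z;B)=O(\log^2K/\log M)$, which is at most $\frac12\log K$ if $C_1$ is large enough. By (12),
$$\mathrm{Reg}(\hat z)\ge\tfrac18\lambda\log M\log K=\Omega\big(\min\{\lambda\log V,1\}\log K\big).$$

**Case 2: $c_1/\log K\le\lambda\le1000K$.** Take $\alpha=\frac14$, $M=K^{C_2}$, $L=\log M$ and $\theta=\sqrt{C_2}\log K$. Here $o(1)$ refers to $C_2\to\infty$, uniformly in $K$ and in this range of $\lambda$. Note that $\lambda L\ge c_1C_2$.

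Let $U$ be uniform on the $B$-words. Assign each segment to the code $(1-1/L)e_A+U/L$. Proposition 1(i) with $t=L+\log L$ gives
$$J^*\le\Gamma(L)+o(1).$$

At a minimizer, $\mathbb E[MQ_{\hat Z}(B)]\le K$. So $Q_{\hat Z}(B)\le e^{\theta-L}$ except with probability at most $Ke^{-\theta}$. Both $Ke^{-\theta}\Gamma(L)$ and $\lambda e^{-\theta}$ are $o(1)$. By Proposition 1(ii) with $t=L-2\theta$, each nonexceptional segment costs at least
$$\Gamma(L)-o(1)+\min_{r\ge0}\big[\tfrac14\kappa(1,r)+\lambda\kappa(r,Q_{\hat Z}(A))\big].$$

If $Q_{\hat Z}(A)\le K^{-1/4}$, the minimum is at least a positive constant that depends only on $c_1$. Indeed, for $r\le0.95$ the first term is at least $\frac14\kappa(1,0.95)$. For $r>0.95$ the second is at least $\lambda\kappa(0.95,K^{-1/4})=\Omega(\lambda\log K)$.

Comparing with the upper bound on $J^*$ shows that $Q_{\hat Z}(A)>K^{-1/4}$ with probability $1-o(1)$. On this event, $\hat Z$ confines $A$ to at most $K^{1/4}$ values. Hence $H(A|\hat Z)\le(\frac14+o(1))\log K$. For large $C_2$, this gives $I(\hat Z;B)\le\frac12\log K$. By (12), $\mathrm{Reg}(\hat z)\ge\frac14\log K$.

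**Case 3: $\lambda\ge1000K$.** Let $M$ be the largest multiple of $K$ not exceeding $\min\{V/2,\lambda K/10\}$. Then $M\ge200K$, and $v=M/(2\lambda)$ satisfies $v\le K/20$. Define
$$g=\max_{s\ge0}\Big[\log(1+s)-\frac{s^2}{4v}\Big],\qquad\psi(u)=\begin{cases}u,&u\le1,\\1+\log u,&u>1.\end{cases}$$

If $v\le0.1$, the choice $s=2v$ gives $g\ge0.8v$. Otherwise, monotonicity in $v$ and the choice $s=\sqrt v$ give $g\ge\max\{0.08,\ \log(1+\sqrt v)-\frac14\}$. In both cases,
$$\frac vK\le\frac58g,\qquad\frac K{2\lambda}\le0.01g,\qquad\log(1+v)\le\psi(v)=O(g).\tag{15}$$

The maximizing $s$ solves $s(1+s)=2v$. It follows that
$$\frac{s^2}{4v}\le\frac12\log(1+s)\le g\le\log K.$$
Set $\beta-\alpha=g/(16\log K)$.

*Upper bound on $J^*$.* Assign each segment to $Q_A=\alpha e_A+\beta U$. With the maximizing $s$, use
$$R_X=\alpha e_A+\beta\big[(1-s/M)U+(s/M)e_B\big].$$
Concavity of the logarithm gives
$$D_{\rm KL}(p_X\|R_X)\le\beta\log M-\beta(1-1/M)\log(1+s).$$
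Using (5), and $\kappa((1+u)q,q)\le qu^2/2$ for $u\ge0$,
$$\lambda D_{\rm KL}(R_X\|Q_A)\le\beta(1+2/M)\frac{s^2}{4v}.$$
Since $M\ge400$ and $\beta\ge\frac12$,
$$J^*\le\beta\log M-\beta g(1-4/M)\le\ell^*-0.86\beta g.\tag{16}$$

*Lower bound on $J^*$.* Let $\rho$ be the regret of a minimizer. Put $\varepsilon_y=\alpha/(2\lambda)$ on $A$-words and $\varepsilon_y=\beta/(2\lambda)$ on $B$-words. Write $P(y|k)=\mathbb P\{Y=y\mid\hat Z=k\}$.

For $t\ge0$ and $u>0$, we have $\log(t+u)\le t-1+\psi(u)$. Also, $\mathbb E[Q_{\hat Z}(Y)/P(Y|\hat Z)]\le1$. Lemma 3 therefore gives
$$J^*\ge\mathrm{Loss}(\hat z)-\mathbb E\log\frac{Q_{\hat Z}(Y)+\varepsilon_Y}{P(Y|\hat Z)}\ge\ell^*-\mathbb E\,\psi\Big(\frac{\varepsilon_Y}{P(Y|\hat Z)}\Big).\tag{17}$$
Since $\psi(u)\le u$, the $A$-words contribute at most $\alpha K/(2\lambda)\le0.01\beta g$ to the last expectation.

For a segment, let $\tau$ be $K$ times the probability of its cell. Let $n\in\{1,\dots,K\}$ count the segments in that cell with the same value of $B$. The $B$-words contribute $\beta\,\mathbb E\,\psi(v\tau/n)$. By (12),
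$$\mathbb E[\log\tau-1+1/\tau]\le\log K-H(\hat Z)\le\rho/\alpha,$$
$$\mathbb E\log(K/n)=H(\hat Z|B)\le\log K-I(\hat Z;B)\le\frac{16\rho\log K}g.$$

If $\tau\le1.1$, then $\psi(\tau u)\le1.1\psi(u)$. If $\tau>1.1$, then $\psi(\tau u)\le\psi(u)+\log\tau$, and $\log\tau=O(\log\tau-1+1/\tau)$. Since $\log\tau-1+1/\tau\ge0$ for all $\tau$,
$$\mathbb E\,\psi(v\tau/n)\le1.1\,\mathbb E\,\psi(v/n)+O(\rho).$$
The map $t\mapsto\psi(e^t)$ is convex, so
$$\psi(v/n)\le\frac vK+\psi(v)\frac{\log(K/n)}{\log K}.$$
By (15), $\mathbb E\,\psi(v/n)\le\frac58g+O(\rho)$. Substituting in (17),
$$J^*\ge\ell^*-0.7\beta g-O(\rho).$$

Comparison with (16) gives $\rho=\Omega(g)=\Omega(\log(1+v))$. Finally, $v\ge\min\{V/(8\lambda),K/40\}$, so
$$\rho=\Omega\big(\min\{\log(1+V/\lambda),\ \log K\}\big).$$
The three cases cover all $\lambda>0$. □

### A.5 Sources close to the statistical definition

*Proof of Theorem 3.* **Upper bound.** Fix a minimizer. Put $\varepsilon=\ell/V$ and $Q'_k(y)=(Q_k(y)+\varepsilon)/(1+\ell)$. Since $\log(1+\ell)\le\ell$,
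$$\mathrm{Loss}(\hat z)\le\mathbb E\,D_{\rm KL}(p_X\|Q'_{\hat Z})\le\mathbb E\sum_y\kappa\big(p_X(y),Q_{\hat Z}(y)+\varepsilon\big).$$

We claim that for $p,q,r\in[0,1]$ and $d=\kappa(p,r)+\lambda\kappa(r,q)$,
$$\kappa(p,q+\varepsilon)=O(Fd/m+\varepsilon).\tag{18}$$
Summing (18) and using $J^*\le m\ell$ then proves the upper bound.

If $p\le e^4(q+\varepsilon)$, then (5) gives
$$\kappa(p,q+\varepsilon)=O\big((\sqrt p-\sqrt q)^2+\varepsilon\big)=O(d/m+\varepsilon).$$
Otherwise, let $u=\log\frac p{q+\varepsilon}$. Then $4<u\le\log(V/\ell)\le\frac32\Lambda$, and $\kappa(p,q+\varepsilon)\le pu$. There are two possibilities.

- If $r\le pe^{-u/2}$, then $d\ge p(u/2-1)\ge pu/4$.
- If $r>pe^{-u/2}$, then $\kappa(r,q)\ge ru/4$. Minimizing $\kappa(p,r)+\lambda ru/4$ over $r$ gives $d\ge p\log(1+\lambda u/4)$.

The function $x/\log(1+\lambda x)$ is increasing. So in both cases
$$pu\le4d\max\Big\{1,\frac\Lambda{\log(1+\lambda\Lambda)}\Big\}\le\frac{4Fd}m,$$
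which proves (18).

**Lower bound.** Put $G=\min\{\Lambda,\log(1+\lambda\Lambda)\}$. Then $F=m\Lambda/G$, and $G\ge m$ because $\Lambda\ge2$. For a small absolute constant $c$, let $w=cm\ell/G$. Thus $c\ell/\Lambda\le w\le c\ell$.

The source has $K$ frequent segments, each of probability $(1-w)/K$, and one rare segment of probability $w$. Two frequent segments are twins, with posteriors $(\frac{1+\gamma}2,\frac{1-\gamma}2)$ and $(\frac{1-\gamma}2,\frac{1+\gamma}2)$ on two shared words. Every other segment determines a word of its own. This uses $K+1\le V$ words.

Choose $\gamma$ so that merging the twins loses exactly $\ell$. This is possible since $\ell\le(K+1)^{-2}$. Then $\ell^*\le\ell$, and (5) gives $\ell\le2(1-w)\gamma^2/K$.

Any two frequent posteriors have squared Hellinger distance at least $\gamma^2$. By (6), putting two of them in one cell costs at least
$$\frac{1-w}K\cdot\frac{m\gamma^2}4\ge\frac{m\ell}8.\tag{19}$$

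Alternatively, merge the rare segment, with posterior $e_y$, into a frequent segment with posterior $P$. Use the code $Q=(1-w)P+we_y$, and give every other segment its own posterior as its code. Put
$$u=\log(1/w)\le(2+\log(1/c))\Lambda.$$
By (6), $D_\lambda(P\|Q)\le2mw$ and $D_\lambda(e_y\|Q)\le u$. Taking $R=(1-s)Q+se_y$ with $s=1/(1+\lambda u)$ also gives
$$D_\lambda(e_y\|Q)\le\log(1+\lambda u)+\frac{\lambda u}{1+\lambda u}\le2\log(1+\lambda u).$$
The total cost is therefore at most
$$(6+2\log(1/c))\,wG=(6+2\log(1/c))\,c\,m\ell,$$
which is below (19) for small $c$.

Hence every minimizer puts the $K$ frequent segments in different cells, and the rare segment joins one of them. The mean posterior of that cell gives the word $y$ probability at most $Kw\le\sqrt\ell$. By (1),
$$\mathrm{Loss}(\hat z)\ge\tfrac12w\Lambda=\tfrac c2F\ell.\qquad\square$$
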